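# A SHORT CONVERGENCE PROOF FOR COMPOSITIONAL DEEP AUC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compositional training makes deep AUC maximization (DAM) possible from scratch. Its main guarantee, due to Yuan, Guo, Chawla and Yang (2022), is that the primal-dual method PDSCA drives the average squared gradient norm to zero at the rate $O(1/\sqrt T)$. The existing proof uses separate error recursions for the inner estimate, the dual variable and the momentum, and imports two further lemmas. We give a self-contained proof with **one recursion**. All three sequences are projected moving averages. In a root-mean-square norm, such an average passes on the error of its input without amplifying it, and adds a lag. The three lags add up, and one descent inequality finishes the proof. The argument covers adaptive step sizes and the algorithm's reuse of a mini-batch. It gives a single explicit step-size condition, which includes a comparison between the primal and dual step sizes. The original statement omits this comparison, and we show that it is necessary.

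## 1 INTRODUCTION

Deep AUC maximization trains a neural network on a min-max surrogate of the area under the ROC curve. Yuan et al. (2022) proposed evaluating this surrogate after a gradient step on the cross-entropy loss. The resulting objective is both compositional and min-max. Their algorithm therefore maintains three auxiliary sequences: an estimate $u_t$ of the inner function, a dual variable $\theta_t$, and a momentum $z_t$.

Their main theorem says that the algorithm converges as fast as SGD. The proof treats $u_t$ with an imported variance recursion, $\theta_t$ with strong monotonicity, and $z_t$ with a corrected error sequence. It then substitutes the three estimates into one another. This raises a question:

*Can one elementary estimate control all three sequences?*

We show that it can. Our contributions are the following.

- We prove the convergence theorem for the unchanged algorithm under the original assumptions. The proof applies one short lemma three times and then uses a descent inequality. It cites no earlier result.
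- We repair two points in the original analysis. One is the bias caused by reusing a mini-batch. The other is a missing restriction on the ratio of the two step sizes.

## 2 RELATED WORK

**Moving-Average Estimators.** The one-step error recursion for a moving average is due to Wang et al. (2017). Our Lemma 1 is a projected, perturbed and summed form of it. Ghadimi et al. (2020) used two such averages to reach the SGD rate for compositional minimization. The closest short argument we know is that of Guo et al. (2021), for min-max problems without composition. Even there, the momentum and the dual variable have separate recursions (their Lemmas 11 and 12). We take from that paper the descent inequality and the idea of paying for tracking errors with its negative term. The link between dual steps and moving averages appears in Zhang & Lan (2020) and Wang & Yang (2023).

**Compositional Min-Max Optimization.** Gao et al. (2021), Zhang et al. (2023) and Deng et al. (2024) analyze other algorithms for this class of problems. The need to restrict the ratio of the step sizes is known for plain gradient descent ascent (Li et al., 2022). Such a restriction also appears in Theorem 9 of Guo et al. (2021).

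**Coupled Stochastic Approximation.** Shen & Chen (2022) and Huang et al. (2024) treat many coupled sequences uniformly. The former need smooth fixed-point maps, which a clipped dual maximizer does not provide. The latter bound each tracking error by a weighted sum of distances to all earlier iterates. Neither framework includes projections or adaptive steps. Olshevsky & Gharesifard (2022) analyze actor-critic methods by relating time-averaged errors through a nonlinear small-gain theorem. We share that viewpoint, but our estimates are linear and combine by the triangle inequality.

## 3 CONVERGENCE OF COMPOSITIONAL TRAINING FOR DEEP AUC MAXIMIZATION

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the coordinatewise product, and $\Pi_\Omega$ for the projection onto $\Omega$. An extra argument $\mathcal S$ denotes an average over a mini-batch $\mathcal S$ of the finite training set. $\mathbb E_t$ is the expectation given the mini-batches drawn before iteration $t$. For a random sequence $X_0,\dots,X_T$, define

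$$\|X_t\|_T=\Big(\frac1{T+1}\sum_{t=0}^T\mathbb E\|X_t\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it satisfies the triangle inequality. The symbols $O(\cdot)$ and $\Theta(\cdot)$ refer to $T\to\infty$, with the problem and the initialization fixed.

### 3.1 THE OBJECTIVE AND THE ALGORITHM

Let $w=(\mathbf w;a;b)$ collect the network weights and the two scalar variables of the AUC loss. Let $h(w)=(\mathbf w-\alpha\nabla L_{\rm AVG}(\mathbf w);a;b)$, where $L_{\rm AVG}$ is the average training loss. The objective is

$$F(w)=\max_{\theta\in\Omega}\Big\{g_1(h(w))+\theta\, g_2(h(w))-\frac\lambda2\theta^2\Big\}.$$

Here $\lambda=2p(1-p)>0$, where $p$ is the fraction of positive examples. The functions $g_1,g_2$ are the data-dependent parts of the AUC loss. As in the original analysis, only their regularity matters. Put $G(u,\theta)=\nabla g_1(u)+\theta\nabla g_2(u)$.

---

**Algorithm 1** PDSCA (Yuan et al., 2022)

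Start from $w_0,u_0,z_0$ and $\theta_0\in\Omega$. For $t=0,\dots,T$:

1. Draw independent mini-batches $\mathcal S_1,\mathcal S_2$, and let $\mathcal S=\mathcal S_1\cup\mathcal S_2$.
2. $u_{t+1}=(1-\beta_0)u_t+\beta_0\,h(w_t;\mathcal S_1)$
3. $\mathcal O_t=\nabla h(w_t;\mathcal S_1)^\top G(u_{t+1},\theta_t;\mathcal S_2)$
4. $z_{t+1}=(1-\beta_1)z_t+\beta_1\mathcal O_t$
5. $w_{t+1}=w_t-\eta_1\,s_t\odot z_{t+1}$, where the adaptive scaling $s_t$ is a function of $\mathcal O_0,\dots,\mathcal O_t$
6. $\theta_{t+1}=\Pi_\Omega\big[\theta_t+\eta_2\big(g_2(u_{t+1};\mathcal S)-\lambda\theta_t\big)\big]$

---

### 3.2 THREE MOVING AVERAGES

With $\beta_2=\lambda\eta_2$, line 6 reads

$$\theta_{t+1}=\Pi_\Omega\big[(1-\beta_2)\theta_t+\beta_2\,g_2(u_{t+1};\mathcal S)/\lambda\big].\tag{1}$$

So lines 2, 4 and 6 perform the same operation. An average with weight $\beta$ trails its target by about $1/\beta$ iterations. We therefore define the **total lag** and the **mean step length** by

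$$\tau=\frac1{\beta_0}+\frac1{\beta_1}+\frac1{\beta_2},\qquad M=\|w_{t+1}-w_t\|_T.$$

We will show that the momentum is within $L_F\tau M+O(T^{-1/4})$ of the true gradient, where $L_F$ is a Lipschitz constant of $\nabla F$. When $\eta_1L_F\tau$ is small, the decrease of $F$ pays for this error.

**Theorem 1.** *(Informal) Under the smoothness, variance and boundedness conditions of Yuan et al. (2022), take $\beta_0,\beta_1,\eta_1,\eta_2$ of order $1/\sqrt T$, with $\eta_1\tau$ below an explicit constant. Then Algorithm 1 satisfies $\mathbb E\big[\frac1{T+1}\sum_{t=0}^T\|\nabla F(w_t)\|^2\big]=O(1/\sqrt T)$.*

**Remark:** Appendix A gives the formal statement and the complete proof. The original writes the parameters as $O(1/\sqrt T)$. This must mean exact order, since its final bound contains their reciprocals. Its formal version bounds $\eta_1$ by constant multiples of $\beta_0$ and $\beta_1$. Our condition does the same, with different constants, and also bounds $\eta_1$ by a multiple of $\eta_2$. The original proof produces a term proportional to $\eta_1^2/\eta_2^2$ but drops it when the estimates are combined. Appendix C shows that the assumptions do not imply the rate without such a bound.

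**Mini-Batch Reuse.** The point $u_{t+1}$ depends on $\mathcal S_1$, which is used again in lines 3 and 6. Those two estimates are therefore biased in general, although the original proof treats them as unbiased. We handle both by comparing $u_{t+1}$ with $\mathbb E_tu_{t+1}$, at a cost of $O(\beta_0)$.

## 4 CONCLUSIONS

The convergence of PDSCA follows from one estimate for projected moving averages. The proof needs no separate dual or momentum recursion, no weighted Lyapunov function, and no general theorem on the smoothness of max-functions. It also explains the step-size condition: the primal step must be small compared with the reciprocal of the total lag.

## A PROOF OF THEOREM 1

Mini-batches are drawn afresh at each iteration from fixed distributions on finitely many batches. In particular, all expectations below are finite.

**Assumption 1.** *Every coordinate of every $s_t$ lies in $[c_l,c_u]$, where $c_l>0$.*

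**Assumption 2.**

- *The maps $h,g_1,g_2$ are Lipschitz with constants $C_h,C_{g_1},C_{g_2}$. Their derivatives are Lipschitz with constants $L_h,L_{g_1},L_{g_2}$.*
- *At each fixed point, the mini-batch estimates of $h,\nabla h,\nabla g_1,g_2,\nabla g_2$ are unbiased and have mean squared error at most $\sigma^2$.*
- *$\Omega$ is a closed interval contained in $[-D,D]$.*

These are the assumptions of Yuan et al. (2022), where unbiasedness and closedness are implicit. Their conditions on $L_{\rm AVG}$ give those on $h$, with $C_h=1+\alpha C_{L_{\rm AVG}}$ and $L_h=\alpha L_{L_{\rm AVG}}$.

The function $y\mapsto\max_{\theta\in\Omega}(\theta y-\lambda\theta^2/2)$ equals $y^2/(2\lambda)$ on $\lambda\Omega$ and follows its tangent lines outside. Its derivative is thus $\Pi_\Omega[y/\lambda]$, and the chain rule gives

$$\nabla F(w)=\nabla h(w)^\top G\big(h(w),\theta^*(w)\big),\qquad\theta^*(w)=\Pi_\Omega\big[g_2(h(w))/\lambda\big].\tag{2}$$

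Put $C_g=C_{g_1}+DC_{g_2}$ and $L_g=L_{g_1}+DL_{g_2}$. For $|\theta|,|\theta'|\le D$,

$$\|G(u,\theta)\|\le C_g,\qquad\|G(u,\theta)-G(u',\theta')\|\le L_g\|u-u'\|+C_{g_2}|\theta-\theta'|.\tag{3}$$

The maps $g_2(h(\cdot))/\lambda$ and $\theta^*$ are Lipschitz with constant $L_\theta=C_hC_{g_2}/\lambda$. Hence $\nabla F$ is bounded and is Lipschitz with constant

$$L_F=L_hC_g+C_h\,(L_gC_h+C_{g_2}L_\theta).$$

Finally, let $q$ be the least positive probability of a pair $(\mathcal S_1,\mathcal S_2)$. The variance bound gives $q\|\nabla g_2(u;\mathcal S)-\nabla g_2(u)\|^2\le\sigma^2$. So every $g_2(\cdot\,;\mathcal S)$ is $K$-Lipschitz for some $K\le C_{g_2}+\sigma/\sqrt q$. This constant will enter only a lower-order term.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $F(w_0)-\inf F\le\Delta_F$. Let $\beta_0,\beta_1,\eta_1,\eta_2=\Theta(1/\sqrt T)$ satisfy*

$$c_u\,\eta_1L_F\,\tau\le\tfrac12,\qquad\text{where }\ \tau=\frac1{\beta_0}+\frac1{\beta_1}+\frac1{\lambda\eta_2}.\tag{4}$$

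*Then Algorithm 1 satisfies*

$$\mathbb E\Big[\frac1{T+1}\sum_{t=0}^T\|\nabla F(w_t)\|^2\Big]=O\Big(\frac1{\sqrt T}\Big).$$

Condition (4) holds whenever $\eta_1\le\min\{\beta_0,\beta_1,\lambda\eta_2\}/(6c_uL_F)$. We may take $T$ large enough that all averaging weights are at most $1/2$. The proof uses one lemma.

**Lemma 1.** *Let $\Pi$ be the projection onto a closed convex set, let $m$ be $L$-Lipschitz, and let $\beta=\Theta(1/\sqrt T)$. Suppose $x_0$ is fixed, $x_t$ is determined before iteration $t$, and*

$$x_{t+1}=\Pi\big[(1-\beta)x_t+\beta\,(m(w_t)+\xi_t+\delta_t)\big],$$

*where $\mathbb E_t\xi_t=0$, $\|\xi_t\|_T=O(1)$, and $\delta_t$ is arbitrary. Then*

$$\big\|x_t-\Pi[m(w_t)]\big\|_T\le\|\delta_t\|_T+\frac{LM}\beta+O(T^{-1/4}).$$

*Proof of Lemma 1.* Let $x_t^*=\Pi[m(w_t)]$ and $e_t=x_t-x_t^*$. Every point of the segment from $m(w_t)$ to $x_t^*$ projects to $x_t^*$, so $x_t^*=\Pi[(1-\beta)x_t^*+\beta m(w_t)]$. Since $\Pi$ is nonexpansive,

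$$\|e_{t+1}\|\le\|x_{t+1}-x_t^*\|+\|x_t^*-x_{t+1}^*\|\le\|(1-\beta)e_t+\beta\xi_t\|+\beta r_t,\tag{5}$$

where $r_t=\|\delta_t\|+L\|w_{t+1}-w_t\|/\beta$. Convexity of the square gives $(A+\beta r)^2\le A^2/(1-\beta)+\beta r^2$. Since $\mathbb E\langle e_t,\xi_t\rangle=0$, it follows that

$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\,\mathbb E\|e_t\|^2+2\beta^2\,\mathbb E\|\xi_t\|^2+\beta\,\mathbb Er_t^2.$$

Sum over $t=0,\dots,T$ and divide by $\beta(T+1)$:

$$\|e_t\|_T^2\le\|r_t\|_T^2+2\beta\|\xi_t\|_T^2+\frac{\|e_0\|^2}{\beta(T+1)}=\|r_t\|_T^2+O(T^{-1/2}).$$

Take square roots and use $\|r_t\|_T\le\|\delta_t\|_T+LM/\beta$. $\square$

*Proof of Theorem 2.* We apply Lemma 1 to $u_t$, $\theta_t$ and $z_t$ in turn. For $u_t$ and $z_t$, the projection is the identity.

**Step 1: the inner estimate.** Take $m=h$, $\xi_t=h(w_t;\mathcal S_1)-h(w_t)$ and $\delta_t=0$. The point $\hat u_t=\mathbb E_tu_{t+1}$ lies between $u_t$ and $h(w_t)$, and $u_{t+1}-\hat u_t=\beta_0\xi_t$. Therefore

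$$\|\hat u_t-h(w_t)\|_T\le\frac{C_hM}{\beta_0}+O(T^{-1/4}),\qquad\mathbb E_t\|u_{t+1}-\hat u_t\|^2\le\beta_0^2\sigma^2.\tag{6}$$

**Step 2: the dual variable.** In (1), take $m=g_2(h(\cdot))/\lambda$ and

$$\lambda\xi_t=g_2(\hat u_t;\mathcal S)-g_2(\hat u_t),\qquad\lambda\delta_t=\big[g_2(\hat u_t)-g_2(h(w_t))\big]+\big[g_2(u_{t+1};\mathcal S)-g_2(\hat u_t;\mathcal S)\big].$$

Since $\hat u_t$ is determined before iteration $t$, we have $\mathbb E_t\xi_t=0$ and $\|\xi_t\|_T\le\sigma/\lambda$. Also, $\lambda\|\delta_t\|_T\le C_{g_2}\|\hat u_t-h(w_t)\|_T+K\beta_0\sigma$. Lemma 1 and (6) give

$$\|\theta_t-\theta^*(w_t)\|_T\le L_\theta\Big(\frac1{\beta_0}+\frac1{\beta_2}\Big)M+O(T^{-1/4}).\tag{7}$$

**Step 3: the momentum.** Take $m=\nabla F$, $\xi_t=\mathcal O_t-\mathbb E_t\mathcal O_t$ and $\delta_t=\mathbb E_t\mathcal O_t-\nabla F(w_t)$. Averaging over $\mathcal S_2$ first shows that $\|\xi_t\|_T\le\|\mathcal O_t\|_T\le(C_h+\sigma)(C_g+(1+D)\sigma)$, and that

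$$\mathbb E_t\mathcal O_t=\nabla h(w_t)^\top G(\hat u_t,\theta_t)+\mathbb E_t\Big[\nabla h(w_t;\mathcal S_1)^\top\big(G(u_{t+1},\theta_t)-G(\hat u_t,\theta_t)\big)\Big].$$

By Cauchy–Schwarz, the last term has norm at most $(C_h+\sigma)L_g\beta_0\sigma$. Compare the first term with (2), using (3), (6) and (7):

$$\begin{aligned}\|\delta_t\|_T&\le C_h\big(L_g\|\hat u_t-h(w_t)\|_T+C_{g_2}\|\theta_t-\theta^*(w_t)\|_T\big)+O(\beta_0)\\&\le L_F\Big(\frac1{\beta_0}+\frac1{\beta_2}\Big)M+O(T^{-1/4}).\end{aligned}$$

Lemma 1 adds $L_FM/\beta_1$, so $\|z_t-\nabla F(w_t)\|_T\le L_F\tau M+O(T^{-1/4})$. Now $z_{t+1}-\nabla F(w_t)$ equals $(1-\beta_1)(z_t-\nabla F(w_t))$ plus the term $\beta_1(\mathcal O_t-\nabla F(w_t))$, whose $\|\cdot\|_T$-norm is $O(\beta_1)$. Hence

$$\|z_{t+1}-\nabla F(w_t)\|_T\le L_F\tau M+O(T^{-1/4}).\tag{8}$$

**Step 4: descent.** Smoothness of $F$ gives

$$\frac2{\eta_1}\big(F(w_{t+1})-F(w_t)\big)\le-2\langle\nabla F(w_t),s_t\odot z_{t+1}\rangle+\frac{L_F}{\eta_1}\|w_{t+1}-w_t\|^2.$$

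By (4) and $\tau\ge1$, we have $L_F/\eta_1\le1/(2c_u\eta_1^2)$. In each coordinate of the inner product, use

$$-2syz=s(z-y)^2-sy^2-sz^2\le c_u(z-y)^2-c_ly^2-(sz)^2/c_u.$$

Since $\|s_t\odot z_{t+1}\|_T=M/\eta_1$, averaging over $t$ and taking expectations gives

$$c_l\|\nabla F(w_t)\|_T^2+\frac{M^2}{2c_u\eta_1^2}\le\frac{2\Delta_F}{\eta_1(T+1)}+c_u\|z_{t+1}-\nabla F(w_t)\|_T^2.$$

By (8) and (4), the last term is at most

$$2c_uL_F^2\tau^2M^2+O(T^{-1/2})\le\frac{M^2}{2c_u\eta_1^2}+O(T^{-1/2}).$$

The terms in $M^2$ cancel, leaving $\|\nabla F(w_t)\|_T^2=O(T^{-1/2})$. $\square$

## B OTHER BOUNDEDNESS CONDITIONS

Yuan et al. (2022) also mention assuming bounded iterates in place of a bounded $\Omega$. The same proof covers both of their variants, with bounds understood to be uniform in $T$.

**Bounded $w_t$ and $\theta_t$.** The points $u_t$ and $\hat u_t$ are then averages of bounded vectors, so the proof evaluates all functions within a fixed ball. Assumption 2 is needed only on that ball, with $D$ a bound for $|\theta_t|$ and for $|\theta^*|$ there. This is the relevant version when $g_1$ is quadratic in $a$ and $b$.

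**Bounded $\theta_t$ only.** Every sampling error is at most $\sigma/\sqrt q$, so $\mathcal O_t$ and $z_t$ are bounded. Require also $\eta_1\tau\le1$. Then (5) gives $\|e_{t+1}\|\le(1-\beta)\|e_t\|+O(\beta)$ on every sample path, first in Step 1 and then in Step 2. Thus $\theta_t-\theta^*(w_t)$ is bounded. Consequently one constant $D$, independent of $T$ and $\eta_1$, bounds $|\theta_t|$ and bounds $|\theta^*|$ on all the segments $[w_t,w_{t+1}]$. The proof uses nothing else about $D$.

## C NECESSITY OF THE CONDITION ON THE DUAL STEP SIZE

This section is not used in the proof of Theorem 2. It shows that no bound on $\eta_1/\beta_0$ and $\eta_1/\beta_1$ alone can replace (4).

**Proposition 1.** *There is a noiseless problem satisfying Assumptions 1 and 2, with $F$ bounded below, that has the following property. Let $\gamma=1/\sqrt T$, $\beta_0=\beta_1=\gamma$, $\eta_1=c_1\gamma$ and $\eta_2=c_2\gamma$, where $c_1,c_2>0$ and $2c_2(1+2c_2)^2<3c_1/5$. Then the conclusion of Theorem 2 fails for almost every initialization.*

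We use Theorem 2 of Lee et al. (2019). It concerns a $C^1$ map of $\mathbb R^k$ to itself whose Jacobian is everywhere invertible. Call a fixed point *unstable* if the Jacobian there has an eigenvalue of modulus greater than one. The theorem states that the points whose orbits converge to an unstable fixed point form a null set.

*Proof of Proposition 1.* Take $h$ to be the identity, $s_t=1$, $\lambda=1/2$ and $\Omega=[-2,2]$. Let $g_1=\frac12\cos^2w$ and $g_2=\sin w$ depend on a single coordinate $w$; the other coordinates decouple. Then $F(w)=\frac12(1+\sin^2w)$. By (1), the projection is inactive for large $T$. Up to a local error $O(\gamma^2)$, Algorithm 1 is the Euler scheme with step $\gamma$ for

$$\dot u=w-u,\qquad\dot\theta=c_2(\sin u-\theta/2),\qquad\dot z=(\theta-\sin u)\cos u-z,\qquad\dot w=-c_1z.$$

This vector field is smooth and grows at most linearly. So its time-one map is a diffeomorphism, and the scheme converges to the flow on bounded time intervals.

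Suppose the conclusion of Theorem 2 holds for some initialization. Then $\gamma\sum_{t\le T}F'(w_t)^2=O(1)$, so $F'(w)^2$ is integrable over $[0,\infty)$ along the flow. Since $\theta$ and $z$ stay bounded, $F'(w)$ is Lipschitz in time and hence tends to zero. The zeros of $F'$ are the multiples of $\pi/2$, so $w$ converges to one of them, say $w_\infty$. The first three equations then give $(u,\theta,z)\to(w_\infty,2\sin w_\infty,0)$.

At this equilibrium the linearized system is

$$\dot u=w-u,\qquad\dot\theta=c_2(u\cos w_\infty-\theta/2),\qquad\dot z=-u+\theta\cos w_\infty-z,\qquad\dot w=-c_1z.$$

Thus $\mu>0$ is an eigenvalue whenever

$$\mu(1+\mu)^2=c_1\Big(1-\frac{c_2\cos^2w_\infty}{\mu+c_2/2}\Big).$$

At $\mu=2c_2$, the right side is at least $3c_1/5$ and so exceeds the left side. For large $\mu$, the left side is larger. Hence there is a positive eigenvalue, and the equilibrium is an unstable fixed point of the time-one map. By the theorem of Lee et al., the initialization lies in a null set. $\square$
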